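# THE BEST POLYNOMIAL-TIME RATE OF REDUCED BASIS METHODS FOR STOCHASTIC STOKES CONTROL PROBLEMS WITH SPARSE SOLUTIONS, ASSUMING NP ≠ RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much of the Kolmogorov width decay a reduced basis method can realize in polynomial time. We consider uniformly stable linear systems that depend affinely on arbitrarily many uniform random variables, such as finite element optimality systems of Stokes control problems. We assume that the Legendre coefficients of the solution lie in a weighted $\ell^p$ ball, $0<p<1$, and that the widths of the solution manifold decay like $n^{-s}$, $s>1/p-1/2$. A randomized polynomial-time method is shown to produce, with high probability, spaces of dimension $n$ with error $O(n^{-t^*})$ on the whole parameter domain, where

$$t^*=\frac12+\frac{2-2p}{2-p}\,s<s .$$

Unless NP = RP, no randomized polynomial-time algorithm attains a larger exponent on this class. The lower bound already holds for Stokes control in a channel with layered random viscosity and suitably chosen actuators and sensors. It covers all algorithms that return a linear space, whether or not they use snapshots or certify the result.

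**Key words.** stochastic optimal control, reduced basis method, Kolmogorov width, greedy algorithm, sparse polynomial approximation, computational complexity

**AMS subject classifications.** 41A46, 49N10, 65N15, 65Y20, 68Q17

## 1. Introduction

Optimal control problems with random inputs require the solution of an optimality system at many parameter values. Reduced basis methods replace these solves by computations in a small space that is constructed offline. The benchmark for such a space is the Kolmogorov width $d_n$ of the solution manifold, which can decay much faster than polynomial approximation errors [3]; see [15] for recent width estimates. The greedy algorithm inherits every algebraic decay rate of $d_n$ [4, 9]. However, each greedy step maximizes an error bound over the whole parameter domain, whose dimension may be very large.

In practice the maximum is taken over a training set. For stochastic Stokes control, Chen, Quarteroni and Rozza [5] proposed a multilevel and weighted greedy algorithm on sparse grids, and needed fewer than a hundred snapshots in dimension 100; see also [10]. Their error bound certifies the grid nodes. This leaves open whether an affordable offline stage can exploit the full reducibility of the problem on the entire domain.

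Cohen, Dahmen, DeVore and Nichols [7] obtained a guarantee on the entire domain with random training sets of polynomial size. If $d_n=O(n^{-s})$ and downward closed polynomial approximations converge uniformly at a rate $r>2$, their method has the exponent $s(r-2)/(r+1)$. Under the $\ell^p$ sparsity assumption used below, this equals $(1-3p)s$ and requires $p<1/3$.

In this paper we find the best possible exponent under that assumption, provided NP ≠ RP. Set

$$\gamma=\frac1p-\frac12,\qquad \theta=\frac{2-2p}{2-p},\qquad t^*=\frac12+\theta s=\gamma+\theta(s-\gamma). \tag{1.1}$$

Sparsity alone gives the rate $\gamma$, so $s-\gamma$ measures the additional reducibility. We prove that exactly the fraction $\theta$ of it is accessible in polynomial time, in the worst case over the class.

The first contribution is an algorithm with exponent $t^*$ for every $p<1$ and every uniformly stable affine system. For example, if $p=1/4$ and $s=7$, the exponent $1.75$ of [7] becomes $6.5$. The second contribution is the matching lower bound. It uses the coupling of state and adjoint in a Stokes control problem to form products of polynomials whose maxima are hard to estimate. The actuators and sensors in this construction are bounded on $H^1$, and they differ from the distributed ones of [5].

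Several tools are borrowed. The weighted $\ell^p$ spaces and their thresholding estimates come from [16], the search for large coefficients from [14], and our count of snapshots is a volume argument in the spirit of [9]. The lower bound starts from Håstad's theorem [11], in the form proved by Austrin, Brown-Cohen and Håstad [2]. We amplify it by tensor powers and subsampling, following Håstad and Venkatesh [12]. The final step uses the Valiant–Vazirani theorem [18] and a pruning argument related to [17]. Hardness is also known for widths of explicitly listed point sets, but these can be approximated within a logarithmic factor [19], so no exponent is lost there.

The remainder is arranged as follows. Section 2 states the problem and section 3 collects consequences of stochastic regularity. The method is presented in section 4 and analyzed in section 5. Section 6 constructs the hard control problems, section 7 establishes the optimal rate, and section 8 contains concluding remarks.

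## 2. Problem statement

Let $\Gamma=[-1,1]^N$ carry the uniform probability measure $\rho$. For a function on $\Gamma$ with values in a Hilbert space, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the $L^2_\rho$ norm and the supremum norm. No constant below depends on $N$ or on the mesh.

### 2.1. Constrained optimal control problem

Let the viscosity $\nu(x,y)$ and the load $\mathbf h(y)$ be affine in $y\in\Gamma$. Let $\mathcal E$ and $\mathcal C$ be bounded control and observation operators. For each $y$ we minimize

$$\tfrac12\|\mathcal C(\mathbf v,\pi)-z\|^2+\tfrac\alpha2\|f\|^2 \tag{2.1}$$

over controls $f$. The velocity $\mathbf v$ and the pressure $\pi$ satisfy

$$\int_D\nu\,\nabla\mathbf v:\nabla\mathbf w-\int_D\pi\,\nabla\!\cdot\mathbf w=\langle\mathcal Ef+\mathbf h(y),\mathbf w\rangle,\qquad \int_D q\,\nabla\!\cdot\mathbf v=0 \tag{2.2}$$

for all test functions $\mathbf w,q$. Distributed control with $L^2$ tracking, as in [5], is a special case.

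After finite element discretization, the optimality system for the state, control and adjoint variables $u=\{\mathbf v,\pi,f,\mathbf v^a,\pi^a\}$ reads

$$B(y)u(y)=F(y),\qquad B(y)=B_0+\sum_{j=1}^Ny_jB_j,\quad F(y)=F_0+\sum_{j=1}^Ny_jF_j . \tag{2.3}$$

It is posed in a finite dimensional Hilbert space $V$ with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Sections 3–5 apply to any system of the form (2.3).

### 2.2. Assumptions

**Assumption 1** (stability). *There is $\beta\in(0,1]$ such that $\beta\|w\|\le\|B(y)w\|_{V'}\le\beta^{-1}\|w\|$ for all $w\in V$ and $y\in\Gamma$.*

Let $\Psi_{\mathbf k}$, $\mathbf k\in\mathbb N_0^N$, be the tensor Legendre polynomials, orthonormal in $L^2_\rho$. Put

$$\omega_{\mathbf k}=\|\Psi_{\mathbf k}\|_\infty=\prod_j\sqrt{2k_j+1},\qquad |v|_p^p=\sum_{\mathbf k}\omega_{\mathbf k}^{2-p}\|v_{\mathbf k}\|^p\quad\text{for } v=\sum_{\mathbf k}v_{\mathbf k}\Psi_{\mathbf k}.$$

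**Assumption 2** (sparsity). *For some $p\in(0,1)$ we have $|u|_p\le1$.*

Bounds of this type, uniform in $N$, are the usual outcome of holomorphy arguments for parametric equations and control problems [1, 6, 8, 13].

**Assumption 3** (reducibility). *For some $s>\gamma$ and all $n\ge0$,*

$$d_n:=\min_{\dim Y\le n}\ \max_{y\in\Gamma}\operatorname{dist}(u(y),Y)\le(n+1)^{-s}.$$

Other constants in Assumptions 2 and 3 are removed by scaling $F$. We denote by $\mathcal P(p,s,\beta)$ the class of systems (2.3) that satisfy the three assumptions and for which the $B_j$, the $F_j$ and the Gram matrix of $V$ are rational.

### 2.3. Attainable rates

**Definition 2.1.** An exponent $t>0$ is *attainable* on a class of problems if there are a constant $C$ and a randomized algorithm with the following property. Given a problem of the class and a rational $\varepsilon\in(0,1)$, the algorithm runs in time polynomial in the input length and in $1/\varepsilon$. With probability at least $2/3$, it returns a basis of a space $Z\subset V$ such that

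$$\max_{y\in\Gamma}\operatorname{dist}(u(y),Z)\le\varepsilon,\qquad \dim Z\le C\varepsilon^{-1/t}. \tag{2.4}$$

The algorithm and $C$ may depend on the class. Without the restriction on time, the exponent $s$ is reached on $\mathcal P(p,s,\beta)$ by the greedy algorithm [4].

## 3. Stochastic regularity

For $\tau>0$ let $\mathcal H_\tau(v)=\{\mathbf k:\|v_{\mathbf k}\|>\tau\omega_{\mathbf k}\}$. For an index set $\Lambda$ write $\omega^2(\Lambda)=\sum_{\mathbf k\in\Lambda}\omega_{\mathbf k}^2$.

**Lemma 3.1.** *Let $v$ be continuous with $|v|_p^p\le A$, and let $\mathcal H=\mathcal H_\tau(v)$. Then*

$$\omega^2(\mathcal H)\le A\tau^{-p},\qquad \sum_{\mathbf k\notin\mathcal H}\omega_{\mathbf k}\|v_{\mathbf k}\|\le A\tau^{1-p},\qquad \sum_{\mathbf k\notin\mathcal H}\|v_{\mathbf k}\|^2\le A\tau^{2-p}. \tag{3.1}$$

*If also $\|v\|_2\le\sigma$, then $\|v\|_\infty\le(\sqrt A+A)\sigma^\theta$.*

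*Proof.* On $\mathcal H$ we have $\omega_{\mathbf k}^p\le\tau^{-p}\|v_{\mathbf k}\|^p$, and outside it $\|v_{\mathbf k}\|\le\tau\omega_{\mathbf k}$. This gives (3.1). By the Cauchy–Schwarz inequality on $\mathcal H$,

$$\|v\|_\infty\le\sqrt A\,\tau^{-p/2}\sigma+A\tau^{1-p}.$$

Take $\tau=\sigma^{2/(2-p)}$. ∎

Under Assumption 2 the set $\mathcal H_1(u)$ is empty, so $\|u\|_\infty\le1$.

To verify Assumption 2 in section 6 we use power series. For $v(y)=\sum t_{\mathbf k}y^{\mathbf k}$, with scalar, vector or operator coefficients, define

$$[v]=\sum_{\mathbf k}4^{|\mathbf k|}\|t_{\mathbf k}\|^p .$$

**Lemma 3.2.** *We have $\|v\|_\infty^p\le[v]$ and $[v+w]\le[v]+[w]$. For every bilinear product of norm at most one, $[vw]\le[v][w]$. For scalar $v$ with $[v]<1$, we have $[1/(1+v)]\le1/(1-[v])$. For $V$-valued $v$, we have $|v|_p^p\le[v]$.*

*Proof.* All but the last assertion follow from $(a+b)^p\le a^p+b^p$ and the geometric series. The monomial $y^{\mathbf k}$ has Legendre coefficients of modulus at most one, supported on $\mathbf j\le\mathbf k$. Hence

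$$|y^{\mathbf k}|_p^p\le\sum_{\mathbf j\le\mathbf k}\omega_{\mathbf j}^2=\prod_j(k_j+1)^2\le4^{|\mathbf k|}.$$

The last assertion follows because $|\cdot|_p^p$ is countably subadditive. ∎

## 4. Multilevel and weighted compression method

### 4.1. Reduced basis approximation

For a subspace $W\subset V$, let $u_W(y)$ minimize $\|F(y)-B(y)w\|_{V'}$ over $w\in W$. Let $\triangle_W(y)$ be the minimal value divided by $\beta$. Assumption 1 gives

$$\|u(y)-u_W(y)\|\le\triangle_W(y)\le\beta^{-2}\operatorname{dist}(u(y),W). \tag{4.1}$$

Thus a space satisfying (2.4) yields a reduced model with uniform error at most $\beta^{-2}\varepsilon$. Under Assumption 2 we also have $\triangle_W\le\beta^{-2}$ and $\|u_W\|_\infty\le2\beta^{-2}$.

### 4.2. The algorithm

The method has three stages. It first builds a reduced model that is accurate in mean square. It then extracts a sparse polynomial from this model. Finally, it encloses the range of the polynomial in a sequence of ellipsoids and keeps the long axes of the best one.

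The second stage uses the following identity, as in [14]. For a function $g$ and a prefix $\mathbf j\in\mathbb N_0^j$, the energy $E(\mathbf j)$ is the sum of $\|g_{\mathbf k}\|^2$ over all $\mathbf k$ that begin with $\mathbf j$. By Parseval's identity,

$$E(\mathbf j)=\mathbb E\big[(g(y',\bar y),g(y'',\bar y))\,\Psi_{\mathbf j}(y')\Psi_{\mathbf j}(y'')\big], \tag{4.2}$$

where $y',y''\in[-1,1]^j$ and $\bar y\in[-1,1]^{N-j}$ are independent and uniform.

**Algorithm 1.** Given $\varepsilon,\eta\in(0,1)$, set

$$\sigma=(\varepsilon/200)^{1/\theta},\qquad\sigma_0=\beta^2\sigma/2,\qquad\tau_0=\sigma^{2/(2-p)},\qquad K=2\beta^{-2}/\tau_0 .$$

1. *Sampling.* Start from $W=\{0\}$ and draw independent points $y$ from $\rho$. Whenever $\triangle_W(y)>\sigma_0$, solve (2.3) and add $u(y)$ to $W$. Stop after $\lceil\sigma_0^{-2}\log(2^{\dim W+2}/\eta)\rceil$ consecutive draws without enrichment. Put $g=u_W$.

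2. *Sparse expansion.*
   - Start from the empty prefix. For $j=1,\dots,N$, extend the retained prefixes by one entry in all ways with $\omega_{\mathbf j}\le K$. Estimate (4.2) by Monte Carlo to accuracy $\tau_0^2$, and retain the prefixes whose estimate is at least $2\tau_0^2$. Abort if there are more than $K^2$.
   - For the retained indices of length $N$, compute Monte Carlo estimates $v_{\mathbf k}$ of $g_{\mathbf k}$ to accuracy $\tau_0$.
   - Let $\Lambda$ consist of those with $\|v_{\mathbf k}\|\ge3\tau_0\omega_{\mathbf k}$, and put $v=\sum_{\mathbf k\in\Lambda}v_{\mathbf k}\Psi_{\mathbf k}$.

3. *Weighted compression.* For each level $\ell=0,\dots,\lceil\log_2(1/\tau_0)\rceil$, form

$$\lambda_{\mathbf k}=\min\Big\{1,\frac{2^{\ell}\|v_{\mathbf k}\|}{\omega_{\mathbf k}}\Big\},\qquad C_\ell=\Big(\sum_{\mathbf k\in\Lambda}\lambda_{\mathbf k}\omega_{\mathbf k}^2\Big)\sum_{\mathbf k\in\Lambda}\lambda_{\mathbf k}^{-1}(v_{\mathbf k},\cdot)\,v_{\mathbf k}. \tag{4.3}$$

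   Let $Z_\ell$ be spanned by the eigenvectors of $C_\ell$ with eigenvalue above $\varepsilon^2/4$. Return a space $Z$ of smallest dimension among the $Z_\ell$.

The algorithm needs neither $s$ nor a prescribed index set. It solves (2.3) only in the first stage.

## 5. Error estimates

Assumptions 1 and 2 are in force throughout this section.

### 5.1. Sampling error

**Lemma 5.1.** *With probability at least $1-\eta/2$, stage 1 gives $\|u-g\|_2\le\sigma$. Under Assumption 3 it always gives $\dim W\le C(s,\beta)\sigma^{-1/s}$.*

*Proof.* Suppose the current space has dimension $j$ and $\rho(\triangle_W>\sigma_0)>\sigma_0^2$. Then the probability of stopping with this space is at most $2^{-j-2}\eta$. Summing over $j$, we find that with probability at least $1-\eta/2$ the final space has $\rho(\triangle_W>\sigma_0)\le\sigma_0^2$. In that case

$$\|u-g\|_2^2\le\sigma_0^2+\beta^{-4}\sigma_0^2\le\sigma^2 .$$

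Let $n=\dim W\ge1$, and let $\varsigma_1\ge\dots\ge\varsigma_n$ be the singular values of the snapshot matrix. We have $\sum_{i>k}\varsigma_i^2\le nd_k^2$. Taking $k=\lfloor j/2\rfloor$ gives $\varsigma_j\le\sqrt n\,(2/j)^{s+1/2}$.

By (4.1), each snapshot has distance more than $\beta^2\sigma_0$ from the span of its predecessors. The product of these distances equals $\prod_j\varsigma_j$. Since $n!\ge(n/e)^n$, it follows that $\beta^2\sigma_0\le(2e)^{s+1/2}n^{-s}$. ∎

### 5.2. Polynomial approximation error

**Lemma 5.2.** *Suppose $\|u-g\|_2\le\sigma$. Stage 2 uses polynomially many evaluations of $g$ and, with probability at least $1-\eta/2$, gives*

$$\|u-v\|_2\le6\sigma,\qquad|v|_p^p\le10,\qquad\|u-v\|_\infty\le\varepsilon/2. \tag{5.1}$$

*Proof.* At most $NK^4$ energies and $K^2$ coefficients are estimated. All integrands are bounded by $4\beta^{-4}K^2$. By Hoeffding's inequality, applied in orthonormal coordinates of $W$ for the coefficients, polynomially many samples achieve all the prescribed accuracies with probability at least $1-\eta/2$. We assume this event.

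A retained prefix has energy at least $\tau_0^2$, and $\|g\|_2\le K\tau_0$. Hence the algorithm does not abort. If $\|g_{\mathbf k}\|\ge4\tau_0\omega_{\mathbf k}$, then $\omega_{\mathbf k}\le K$, every prefix of $\mathbf k$ is retained, and $\mathbf k\in\Lambda$. Conversely, $\mathbf k\in\Lambda$ implies $\|g_{\mathbf k}\|\ge2\tau_0\omega_{\mathbf k}$.

Let $\mathcal H=\mathcal H_{\tau_0}(u)$. On $\Lambda\setminus\mathcal H$ we have $\|g_{\mathbf k}-u_{\mathbf k}\|\ge\tau_0\omega_{\mathbf k}$. Since $\sigma^2=\tau_0^{2-p}$, Lemma 3.1 gives

$$\omega^2(\Lambda)\le\tau_0^{-p}+\sigma^2\tau_0^{-2}=2\tau_0^{-p}.$$

Splitting the indices into $\Lambda$, $\mathcal H\setminus\Lambda$ and the rest, we obtain

$$\|g-v\|_2^2\le\tau_0^2\,\#\Lambda+16\tau_0^2\,\omega^2(\mathcal H)+\sum_{\mathbf k\notin\mathcal H}\|g_{\mathbf k}\|^2\le(2+16+4)\sigma^2 .$$

This proves the first bound. Hölder's inequality gives

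$$|v|_p^p\le1+\sum_{\mathbf k\in\Lambda}\omega_{\mathbf k}^{2-p}\|v_{\mathbf k}-u_{\mathbf k}\|^p\le1+(2\tau_0^{-p})^{1-p/2}(6\sigma)^p\le10 .$$

Finally, Lemma 3.1 applied to $u-v$ yields $\|u-v\|_\infty\le(\sqrt{11}+11)(6\sigma)^\theta\le86\,\sigma^\theta<\varepsilon/2$. ∎

### 5.3. Global error estimate

**Theorem 5.3.** *Under Assumptions 1 and 2, with $p$ and $\beta$ fixed, Algorithm 1 runs in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$. With probability at least $1-\eta$,*

$$\max_{y\in\Gamma}\operatorname{dist}(u(y),Z)\le\varepsilon,\qquad\dim Z\le\min_{n\ge0}\big(n+5000\,\varepsilon^{-2}d_n^{2\theta}\big). \tag{5.2}$$

*If Assumption 3 also holds, then (5.2) gives $\dim Z\le5001\,\varepsilon^{-1/t^*}$, and (2.3) is solved at most $C(p,s,\beta)\,\varepsilon^{-1/(\theta s)}$ times.*

*Proof.* Stage 1 makes at most $\dim V$ enrichments, stage 2 is covered by Lemma 5.2, and stage 3 solves $O(\log(2/\varepsilon))$ symmetric eigenvalue problems. The cost is therefore polynomial; see Remark 5.1 for finite precision. By the two lemmas, (5.1) holds with probability at least $1-\eta$.

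For $w\in V$ and $y\in\Gamma$, the Cauchy–Schwarz inequality gives $(v(y),w)^2\le(C_\ell w,w)$. Taking unit vectors $w\perp Z_\ell$ shows that $\operatorname{dist}(v(y),Z_\ell)\le\varepsilon/2$ at every level. This proves the error bound.

Fix $n$ and put $\varrho=\max\{d_n,\sigma\}\le1$. One of the levels has

$$\tfrac12\varrho^{2/(2-p)}<\tau:=2^{-\ell}\le\varrho^{2/(2-p)}.$$

At this level, $\min\{1,x\}\le x^p$ implies

$$\sum_{\Lambda}\lambda_{\mathbf k}\omega_{\mathbf k}^2\le10\tau^{-p}\le20\varrho^{-2p/(2-p)} .$$

Let $\Pi$ be the orthogonal projection onto the complement of an optimal space for $d_n$. We treat the indices in $\mathcal H_\tau(v)$, for which $\lambda_{\mathbf k}=1$, separately from the others:

$$\sum_\Lambda\lambda_{\mathbf k}^{-1}\|\Pi v_{\mathbf k}\|^2\le\|\Pi v\|_2^2+\tau\!\!\sum_{\mathbf k\in\Lambda\setminus\mathcal H_\tau(v)}\!\!\omega_{\mathbf k}\|v_{\mathbf k}\|\le(d_n+6\sigma)^2+10\tau^{2-p}\le59\varrho^2 .$$

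Thus $\operatorname{tr}(\Pi C_\ell\Pi)\le1180\,\varrho^{2\theta}$. By eigenvalue interlacing,

$$\dim Z_\ell\le n+\lfloor4720\,\varepsilon^{-2}\varrho^{2\theta}\rfloor .$$

If $\varrho=\sigma$, the last term vanishes. This proves (5.2).

Under Assumption 3, take $n=\lfloor\varepsilon^{-1/t^*}\rfloor$ and use $2t^*-2\theta s=1$. The number of solves follows from Lemma 5.1. ∎

**Remark 5.1.** Exact real arithmetic is not needed. The functions $u$, $u_W$ and $\triangle_W$ are Lipschitz in the maximum norm on $\Gamma$, with constants depending only on $\beta$. Samples may therefore be rounded to polynomially many binary digits, after which the full and reduced systems are rational. Weights and spectral decompositions can be computed to that precision in polynomial time. The slack in the constants above absorbs these errors.

**Remark 5.2.** Apply the trace estimate to $u$ itself, with $\tau=n^{-1/p}$ and with $\Pi$ annihilating the coefficients indexed by $\mathcal H_\tau(u)$. This gives $d_{2n}\le n^{-\gamma}$ under Assumption 2 alone, which is why we only consider $s>\gamma$.

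## 6. A family of hard control problems

We construct control problems whose solution manifold is long in one hidden direction and thin in many others. Any accurate space must nearly contain the hidden direction, and this direction encodes information about a satisfiability problem.

Fix $p$, $s$ and a power of two $\kappa$ with $4\kappa^p\le1/2$, so that $\kappa\le1/8$. The construction has two further constants, to be chosen in section 7. They are an odd integer $J$ and an integer $h$ with

$$h(1-\gamma/s)\ge3,\qquad h\gamma/s\ge1. \tag{6.1}$$

Put $\delta=2^{-h}$.

### 6.1. Multilinear forms with common monomials

We use the hardness of Max-3-Lin with a universal factor graph, written in multiplicative notation.

**Theorem 6.1** ([2]). *For every $\delta>0$ there is a polynomial-time map from 3-CNF formulas $\varphi$ to polynomials*

$$P_\varphi(\xi)=\frac1{\#\mathcal T}\sum_{e\in\mathcal T}b_{\varphi,e}\,\xi_{e_1}\xi_{e_2}\xi_{e_3},\qquad b_{\varphi,e}=\pm1,$$

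*where $\mathcal T$ is a list of triples of distinct indices in $\{1,\dots,n_0\}$. Both $n_0$ and $\mathcal T$ depend only on the number of variables of $\varphi$. The maximum of $P_\varphi$ on $\{\pm1\}^{n_0}$ is at least $1-\delta$ if $\varphi$ is satisfiable, and at most $\delta$ otherwise.*

By adding unused indices, we may assume that $n_0$ is at least the number of variables of $\varphi$. From now on, $n_0$ is sufficiently large in terms of the fixed constants. Set

$$k=\lceil2\log_2n_0\rceil,\qquad m=3k,\qquad M=2^k\delta^{-2k},\qquad L=4^{k\lfloor h\gamma/s\rfloor}.$$

The numbers $M$, $L$ and $2^m$ are polynomial in $n_0$. They satisfy

$$4^{-k}\delta^{-2k\gamma/s}\le L\le\delta^{-2k\gamma/s}\le M,\qquad4^m\le M. \tag{6.2}$$

The input of the construction is an array of formulas $\varphi_{i,l}$, $1\le i\le J$, $1\le l\le L$, all with the same number of variables. We suppose that **for each $i$ exactly one of them, $\varphi_{i,l_i^*}$, is satisfiable**. The construction does not use the sequence $\mathbf l^*=(l_1^*,\dots,l_J^*)$.

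**Lemma 6.2.** *In randomized polynomial time one can compute indices $a_{r,j}\in\{1,\dots,n_0\}$ and signs $b_{i,l,r}$ such that the forms*

$$Q_{i,l}(\xi)=\frac1M\sum_{r=1}^Mb_{i,l,r}\prod_{j=1}^m\xi_{j,a_{r,j}},\qquad\xi\in[-1,1]^{m\times n_0},$$

*satisfy, with probability at least $1-2^{-n_0}$ and for all $i$,*

$$\|Q_{i,l_i^*}\|_\infty\ge4^{-k},\qquad\|Q_{i,l}\|_\infty\le2\delta^k\quad(l\ne l_i^*). \tag{6.3}$$

*Proof.* Each $P_\varphi$ is odd and affine in each variable. Hence $|P_\varphi|\le\delta$ on the whole cube if $\varphi$ is unsatisfiable. Let $\bar P_\varphi$ be the associated symmetric trilinear form, so that

$$\bar P_\varphi(\xi_1,\xi_2,\xi_3)=\frac1{48}\sum_{\varsigma\in\{\pm1\}^3}\varsigma_1\varsigma_2\varsigma_3\,P_\varphi(\varsigma_1\xi_1+\varsigma_2\xi_2+\varsigma_3\xi_3).$$

Its supremum norm is at most $\frac92\delta$ in the unsatisfiable case. We apply Theorem 6.1 with $2\delta/9$ in place of $\delta$, and take $n_0$ accordingly. Then $\|\bar P_\varphi\|_\infty\le\delta$ if $\varphi$ is unsatisfiable, and $\|\bar P_\varphi\|_\infty\ge1-\delta$ otherwise.

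The product of $k$ copies of $\bar P_\varphi$ in disjoint variables is an average of signed monomials of degree $m$. The list of monomials does not depend on $\varphi$. Draw $M$ entries of this list independently and uniformly, and use the same draws for all formulas.

By Hoeffding's inequality, all the empirical averages are within $\delta^k$ of their means at all vertices of the cube, except with probability

$$2JL\,2^{mn_0}\exp(-M\delta^{2k}/2)\le2JL\,2^{mn_0}\exp(-n_0^2/2)\le2^{-n_0}.$$

Multilinear forms attain their norms at vertices, and $(1-\delta)^k-\delta^k\ge4^{-k}$. This proves (6.3). ∎

We assume (6.3) for the rest of the section.

### 6.2. Layered random viscosity

Divide $[0,1]$ into $M2^m$ equal layers, indexed by $r\in\{1,\dots,M\}$ and $\varsigma\in\{\pm1\}^m$. On the layer $(r,\varsigma)$ put

$$\hat\nu=1-\frac\kappa m\sum_{j=1}^m\varsigma_j\,\xi_{j,a_{r,j}},\qquad\chi_{i,l}=b_{i,l,r}\,\varsigma_1\cdots\varsigma_m .$$

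Let $y=(y^1,\dots,y^J)$ consist of $J$ independent copies of $\xi$, so that $N=Jmn_0$. Define $\mathbf q_i(y)\in\mathbb R^L$ by

$$q_{i,l}(y)=\frac{\lambda}{\sqrt L}\int_0^1\frac{\chi_{i,l}(x)}{\hat\nu(x,y^i)}\,dx,\qquad\lambda=2^{-k\lceil(2h+1)(1/p-1)+4/p\rceil}. \tag{6.4}$$

The choice of $\lambda$ gives

$$2^{-k}\le\lambda\,M^{1/p-1}2^{4k/p}\le1. \tag{6.5}$$

Let $\mathbf q_i'$ denote $\mathbf q_i$ with the entry $l_i^*$ replaced by zero.

**Lemma 6.3.** *On each layer, $[1/\hat\nu]\le2^m$. Moreover, $[\mathbf q_i]\le1/2$. There is a rational number $\mu$, computable in polynomial time, such that*

$$\|q_{i,l_i^*}\|_\infty\ge\mu\ge C_1^{-k}L^{-t^*},\qquad\|\mathbf q_i'\|_\infty\le\min\{L^{-s},\,2^{1-k}\mu\}. \tag{6.6}$$

*The constant $C_1$ depends only on $p$, $s$ and $\kappa$.*

*Proof.* For $\mathbf e\in\mathbb N_0^m$ put $c_{\mathbf e}=\frac{|\mathbf e|!}{\mathbf e!}(\kappa/m)^{|\mathbf e|}\le\kappa^{|\mathbf e|}$. On a layer, the Taylor coefficients of $1/\hat\nu$ are $\varsigma^{\mathbf e}c_{\mathbf e}$. Hence

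$$[1/\hat\nu]\le\sum_{\mathbf e}(4\kappa^p)^{|\mathbf e|}\le2^m .$$

Averaging against $\varsigma_1\cdots\varsigma_m$ keeps exactly those $\mathbf e$ whose entries are all odd. Let $\phi(w)=\sum_{\mathbf e\text{ odd}}c_{\mathbf e}w^{\mathbf e}$, and let $\xi^{[\mathbf e]}$ have the entries $\xi_{j,a}^{e_j}$. Then

$$\int_0^1\frac{\chi_{i,l}}{\hat\nu}=\frac1M\sum_rb_{i,l,r}\,\phi(\xi_{1,a_{r,1}},\dots,\xi_{m,a_{r,m}})=\sum_{\mathbf e\text{ odd}}c_{\mathbf e}\,Q_{i,l}(\xi^{[\mathbf e]}). \tag{6.7}$$

By the middle expression, $\mathbf q_i$ is a sum of $M$ copies of $\phi$, each multiplied by a vector of length $\lambda/M$. This is where the common monomials are needed. By (6.5),

$$[\mathbf q_i]\le M(\lambda/M)^p2^m\le2^{-k}\le1/2 .$$

The point $\xi^{[\mathbf e]}$ lies in the cube, and it equals $\xi$ when $\xi$ is a vertex. Therefore the supremum norm of (6.7) is exactly $c\|Q_{i,l}\|_\infty$, where $c=\phi(1,\dots,1)$. The number $c$ is an average of $2^m$ explicit rationals, and

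$$(\kappa/3)^m\le m!\,(\kappa/m)^m\le c\le1 .$$

Put $\mu=c\lambda4^{-k}L^{-1/2}$. By (6.3), $\|q_{i,l_i^*}\|_\infty\ge\mu$ and $\|\mathbf q_i'\|_\infty\le2c\lambda\delta^k$. From (6.1), (6.2) and (6.5) we obtain

$$2c\lambda\delta^k\le\delta^{2k\gamma}\le L^{-s},\qquad\frac{2c\lambda\delta^k}{\mu}=2\cdot4^k\delta^k\sqrt L\le2(4\delta^{1-\gamma/s})^k\le2^{1-k}.$$

Finally, $1/p-1=\theta\gamma$, so (6.2) gives

$$M^{1-1/p}=2^{-k\theta\gamma}\delta^{2k\gamma\theta}\ge2^{-k\theta\gamma}(4^kL)^{-\theta s}.$$

Together with (6.5) and the lower bound on $c$, this gives $\mu\ge C_1^{-k}L^{-1/2-\theta s}$, with $C_1$ independent of $h$ and $J$. ∎

### 6.3. Optimality system

Let $D=(0,1)^2$ be periodic in $x_1$, with the no-slip condition at $x_2=0$ and the natural condition at $x_2=1$. Velocities carry the norm $\|\nabla\mathbf v\|_{L^2}$, and $V$ carries the Hilbert product norm.

Consider the tree whose nodes are the sequences $\mathbf l=(l_1,\dots,l_i)\in\{1,\dots,L\}^i$ of depth $0\le i\le J$. Divide the $x_2$-interval into $H=4L^J$ equal slabs, and assign a separate slab $I_{\mathbf l}$ to each node other than the root.

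If $\mathbf l$ has depth $i$, the viscosity on $I_{\mathbf l}$ is a rescaled copy of $\hat\nu(\cdot,y^i)$. Let $\chi_{\mathbf l}$ be the rescaled copy of $\chi_{i,l_i}$ on this slab, extended by zero. On unassigned slabs put $\nu=1$. Thus $\nu$ is affine in $y$ and $|\nu-1|\le\kappa$.

To each node we attach a profile and a functional,

$$g_{\mathbf l}=\sqrt H\Big(\lambda\chi_{\mathbf l}+\frac1{\sqrt L}\sum_{\mathbf l'\text{ child of }\mathbf l}1_{I_{\mathbf l'}}\Big),\qquad G_{\mathbf l}(\mathbf w)=\int_Dg_{\mathbf l}(x_2)\,\partial_2w_1\,dx .$$

The first term is absent at the root and the second at the leaves. Each $G_{\mathbf l}$ is a linear combination of mean tangential velocities on layer interfaces. We have $\|g_{\mathbf l}\|_{L^2}^2\le2$, and two distinct profiles overlap only if they belong to a parent and its child.

The nodes of odd depth are actuators and those of even depth are sensors:

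$$\mathcal Ef=\sum_{\mathbf l\text{ odd}}f_{\mathbf l}G_{\mathbf l},\qquad\mathcal C(\mathbf v,\pi)=(G_{\mathbf l}(\mathbf v))_{\mathbf l\text{ even}} .$$

Controls and observations carry Euclidean norms, so $\|\mathcal E\|,\|\mathcal C\|\le\sqrt2$. Take $\alpha=1$ and $\mathbf h=0$. The target $z$ vanishes except at the root, where it equals

$$a=M^{-A},\qquad A=\lceil3s+3/p\rceil .$$

We discretize by Taylor–Hood elements on the uniform triangulation whose mesh width is the layer thickness. The resulting system (2.3) is rational and can be written down in time polynomial in $n_0$. The discrete Stokes operator and its inverse are uniformly bounded. Eliminating state and adjoint leaves the matrix $I+S^TS\ge I$, where $S$ maps controls to observations. Hence Assumption 1 holds with an absolute constant $\beta_0$.

The load $G_{\mathbf l}$ produces zero pressure and the shear flow $(U(x_2),0)$ with $U'=g_{\mathbf l}/\nu$ and $U(0)=0$. This flow belongs to the finite element space, so the discretization is exact. The entries of $S$ are $\int_0^1g_{\mathbf l}g_{\mathbf l'}/\nu$. By (6.4), the entry for a node $(l_1,\dots,l_i)$ and its parent is $q_{i,l_i}$, and all other entries vanish.

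Let $X_{\mathbf l}$ be the optimal control at odd nodes, and the misfit $z_{\mathbf l}-G_{\mathbf l}(\mathbf v)$ at even nodes. Collect the entries of depth $i$ in $X_i\in(\mathbb R^L)^{\otimes i}$. The optimality conditions $X_{\rm odd}=S^TX_{\rm even}$ and $X_{\rm even}=z-SX_{\rm odd}$ become

$$X_0=a-X_1\cdot\mathbf q_1,\qquad X_i=(-1)^{i+1}\big(X_{i-1}\otimes\mathbf q_i+X_{i+1}\cdot\mathbf q_{i+1}\big),\quad1\le i\le J .$$

Here the dot contracts the last index, and the last term is absent for $i=J$. Substitution shows that the solution is

$$X_0=a\zeta_0,\qquad X_i=(-1)^{i+1}\zeta_i\,X_{i-1}\otimes\mathbf q_i, \tag{6.8}$$

where $\zeta_J=1$ and $\zeta_i=(1+\zeta_{i+1}\|\mathbf q_{i+1}\|^2)^{-1}$. Since $\|\mathbf q_i\|_\infty\le1$, all $\zeta_i$ lie in $[1/2,1]$.

The full solution is $u(y)=T(y)X(y)$ for a linear map $T(y)$. At an odd node, the column of $T(y)$ consists of the unit control and the state generated by $G_{\mathbf l}$. At an even node, it consists of the adjoint generated by $G_{\mathbf l}$. The columns are orthogonal and have norm at most $2$.

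### 6.4. Sparsity, widths and the hidden direction

**Proposition 6.4.** *The control problem belongs to $\mathcal P(p,s,\beta_0)$.*

*Proof.* We first verify Assumption 2. Lemmas 3.2 and 6.3 give $[\|\mathbf q_i\|^2]\le1/4$. By downward induction, $[\zeta_i]\le2$. Then (6.8) gives $[X_i]\le2a^p$ for every $i$.

The viscosity on the assigned slabs takes $JM2^m$ forms, indexed by $(i,r,\varsigma)$. The map $T(y)$ is the sum of a constant map of norm one and one term for each form. Such a term is $1/\hat\nu$ times a constant map of norm at most $\sqrt2$. Hence $[T]\le1+2JM4^m\le3JM^2$, and for large $n_0$

$$|u|_p^p\le[T][X]\le6J(J+1)M^{2-Ap}\le1 .$$

We turn to Assumption 3. Each column of $T(y)$ stays in a space independent of $y$, of dimension at most $1+(L+1)M2^m\le M^3$. Indeed, its velocity gradient is constant on each layer and is supported in at most $L+1$ slabs.

Call the $i$th entry of a node *wrong* if it differs from $l_i^*$. There are fewer than $2^{J+1}$ choices of a depth and a set of wrong positions. Consequently, the nodes with at most $j$ wrong entries number at most $2^{J+1}L^j$. Their columns lie in a fixed space of dimension at most

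$$n_j'=2^{J+1}M^3L^j .$$

By (6.6) and (6.8), the sum of $X_{\mathbf l}^2$ over the nodes with at least $j$ wrong entries is at most $2^{J+1}a^2L^{-2sj}$.

Given $n\ge0$, let $j\ge0$ be minimal with $n+1\le n_j'$. Keep the columns of the nodes with fewer than $j$ wrong entries. They lie in a fixed space of dimension at most $n$. Therefore

$$(n+1)^sd_n\le(n_j')^s\cdot2\cdot2^{(J+1)/2}aL^{-sj}=2^{1+(J+1)(s+1/2)}M^{3s-A}\le1$$

for large $n_0$. ∎

**Proposition 6.5.** *Put $\varepsilon=a(\mu/2)^J/4$. From a rational basis of any space $Z\subset V$ one can compute in polynomial time a list of at most $\frac43\dim Z$ leaves. If $\max_y\operatorname{dist}(u(y),Z)\le\varepsilon$, this list contains $\mathbf l^*$.*

*Proof.* Since $J$ is odd, the leaves are actuators. Let $Z'\subset\mathbb R^{L^J}$ be the projection of $Z$ onto the leaf controls, and let $e_{\mathbf l}$ be the unit vectors of $\mathbb R^{L^J}$. List the leaves with $\operatorname{dist}(e_{\mathbf l},Z')\le1/2$. The squared norms of the projections of all $e_{\mathbf l}$ onto $Z'$ sum to $\dim Z'$. Each listed leaf contributes at least $3/4$, which bounds the length of the list.

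The $\mathbf q_i$ depend on disjoint variables. Hence there is a point $y^*$ with $|q_{i,l_i^*}(y^*)|\ge\mu$ for all $i$. By (6.6) and (6.8),

$$X_J(y^*)=b\,(e_{\mathbf l^*}+\mathbf r),\qquad|b|\ge a2^{-J}\mu^J=4\varepsilon,\qquad\|\mathbf r\|^2\le(1+4^{1-k})^J-1\le\tfrac1{16}.$$

If $Z$ has error at most $\varepsilon$, then $\operatorname{dist}(X_J(y^*),Z')\le\varepsilon$. It follows that $\operatorname{dist}(e_{\mathbf l^*},Z')\le1/4+1/4$. ∎

## 7. The optimal convergence rate

**Theorem 7.1.** *Let $0<p<1$, $s>1/p-1/2$ and $0<\beta\le\beta_0$, where $\beta_0$ is the absolute constant of section 6.3. Let $t^*$ be given by (1.1).*

*(i) The exponent $t^*$ is attainable on $\mathcal P(p,s,\beta)$.*

*(ii) If some $t>t^*$ is attainable on $\mathcal P(p,s,\beta)$, or even on the Stokes control problems of section 6 that belong to this class, then NP = RP.*

*Proof.* Part (i) is Theorem 5.3. For (ii), let $\mathsf A$ be an algorithm that attains $t$. We stop it at its polynomial time bound on every input.

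*Choice of the constants.* Choose $h$ so large that (6.1) holds and $C_1^k\le L^{(t-t^*)/3}$. Then choose an odd $J$ so large that $M^A\le L^{J(t-t^*)/3}$. Both sides of each inequality are $k$th powers, so these choices do not depend on $n_0$.

Put $R=L^J$. The tolerance of Proposition 6.5 satisfies

$$\varepsilon^{-1}\le2^{J+2}M^AC_1^{kJ}R^{t^*}\le2^{J+2}R^{\,t-(t-t^*)/3}.$$

A successful run of $\mathsf A$ thus returns a space of dimension at most $C'R^{1-c_0}$, where $c_0=(t-t^*)/(3t)>0$.

Run $\mathsf A$ independently $\lceil2\log_2n_0\rceil$ times. Discard the outputs that exceed this dimension, and let $Z$ be the sum of the others. Since $R\ge n_0$, we have $\dim Z\le R/16$ for large $n_0$.

Together with Lemma 6.2 and Propositions 6.4 and 6.5, this gives a polynomial-time *listing procedure*. Its input is an array $\varphi_{i,l}$ with exactly one satisfiable formula for each $i$. Its output is a set $\mathcal L$ of at most $R/12$ of the $R$ leaves, which contains $\mathbf l^*$ with probability at least $1-2^{-n_0}-n_0^{-3}$.

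*Finding a unique satisfying assignment.* Let $\varphi$ be a formula of large length $n$ with exactly one satisfying assignment $w^*$. All auxiliary formulas will be padded to $n^3$ variables. This fixes $n_0$, with $n\le n_0\le n^{O(1)}$, and gives $\log_2R=O(\log n)$.

We maintain a set of at most $R$ candidates for the first $j$ bits of $w^*$, starting from the empty string. To pass from $j-1$ to $j$, extend every candidate by both bits. This gives a set $\mathcal S$ of at most $2R$ strings.

Choose a uniformly random linear map

$$\Theta:\mathbb F_2^{\,j}\to\mathbb F_2^{\log_2R}\cong\{1,\dots,L\}^J,$$

and let $s_{\mathbf l}$ be the number of strings of $\mathcal S$ that are mapped to $\mathbf l$. Two distinct strings collide with probability $1/R$, so $\mathbb E\sum s_{\mathbf l}^2\le6R$. Within $n$ trials we find a map with $\sum s_{\mathbf l}^2\le12R$, except with probability $2^{-n}$.

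Let $\varphi_{i,l}$ express that $w$ satisfies $\varphi$ and that the $i$th entry of $\Theta(w_1,\dots,w_j)$ equals $l$. This condition has a circuit of size $O(n^2)$, so it can be written as a 3-CNF formula in $n^3$ variables. Since $w^*$ is unique, exactly one formula is satisfiable for each $i$, and $\mathbf l^*=\Theta(w_1^*,\dots,w_j^*)$.

Apply the listing procedure and keep only the strings of $\mathcal S$ that are mapped into $\mathcal L$. By the Cauchy–Schwarz inequality, their number is

$$\sum_{\mathbf l\in\mathcal L}s_{\mathbf l}\le\sqrt{(R/12)(12R)}=R .$$

The correct prefix survives all steps except with probability at most $n(2^{-n}+2^{-n_0}+n_0^{-3})<1/2$. At the end we test every candidate, and accept only if one of them satisfies $\varphi$.

This polynomial-time algorithm never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $1/2$. By the Valiant–Vazirani theorem [18], the existence of such an algorithm implies NP = RP. ∎

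**Remark 7.1.** Both parts also bear on the class $\mathcal A^r$ of [7]. It consists of the maps that are approximated uniformly to order $n^{-r}$ by polynomials on downward closed sets of $n$ indices.

For the upper bound, such a set has $\omega^2(\Lambda)\le n^2$; see [7]. Hölder's inequality on dyadic blocks then bounds $|u|_p$ by a multiple of the $\mathcal A^r$ norm whenever $p>2/(r+1)$. For $r>1$, under Assumption 1 and $d_n=O(n^{-s})$, estimate (5.2) therefore gives every exponent below $\frac12+s(r-1)/r$. The exponent in [7] is $s(r-2)/(r+1)$.

For the lower bound, the hard problems satisfy $[u]\le1$. The downward closure of the indices of Taylor coefficients larger than $\tau$ then has at most $\tau^{-p}$ elements, and the remaining terms sum to at most $\tau^{1-p}$. Thus these problems lie in the unit ball of $\mathcal A^r$ with $r=1/p-1$. For $s>r+1/2$, some loss of exponent in that setting is unavoidable unless NP = RP.

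**Remark 7.2.** By Lemma 5.1, the first stage alone reaches the full exponent $s$ in mean square, in polynomial time. Mean-square accuracy, which is the aim of the weighted method in [5], is therefore not subject to this loss. The loss $s-t^*=(s-\gamma)/(2\gamma)$ is the cost of accuracy at every parameter value.

## 8. Concluding remarks

We studied uniformly stable affine problems with weighted $\ell^p$-sparse solutions and widths of order $n^{-s}$, $s>1/p-1/2$. On this class, multilevel weighted compression attains the uniform convergence exponent $\frac12+\frac{2-2p}{2-p}s$ in polynomial time. Unless NP = RP, this exponent is optimal already for Stokes control problems. Under that hypothesis, no sparse-grid, random or adaptive training strategy of polynomial cost recovers the Kolmogorov rate on the whole class.

The lower bound is a worst-case statement. Its instances use a growing number of actuators and sensors, and sparsity is imposed on the solution rather than on the modes of the viscosity. For distributed $L^2$ controls, or for viscosity modes with a uniform $\ell^p$ bound, Theorem 5.3 still applies, but a larger exponent is not excluded. We have not optimized the number of full solves or the degree of the polynomial running time.

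## REFERENCES

[1] B. Adcock, S. Brugiapaglia, and C.G. Webster. *Sparse Polynomial Approximation of High-Dimensional Functions*. SIAM, 2022.

[2] P. Austrin, J. Brown-Cohen, and J. Håstad. Optimal inapproximability with universal factor graphs. *ACM Transactions on Algorithms*, 21(3), 2025.

[3] M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Mathematics of Computation*, 86:701–724, 2017.

[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, 43:1457–1472, 2011.

[5] P. Chen, A. Quarteroni, and G. Rozza. Multilevel and weighted reduced basis method for stochastic optimal control problems constrained by Stokes equations. MOX Report 52/2013, Politecnico di Milano, 2013.

[6] A. Chkifa, A. Cohen, and C. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. *Journal de Mathématiques Pures et Appliquées*, 103:400–428, 2015.

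[7] A. Cohen, W. Dahmen, R. DeVore, and J. Nichols. Reduced basis greedy selection using random training sets. *ESAIM: Mathematical Modelling and Numerical Analysis*, 54:1509–1524, 2020.

[8] A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Analysis and Applications*, 9:11–47, 2011.

[9] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37:455–466, 2013.

[10] H. Elman and Q. Liao. Reduced basis collocation methods for partial differential equations with random coefficients. *SIAM/ASA Journal on Uncertainty Quantification*, 1:192–217, 2013.

[11] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.

[12] J. Håstad and S. Venkatesh. On the advantage over a random assignment. *Random Structures & Algorithms*, 25:117–149, 2004.

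[13] A. Kunoth and C. Schwab. Analytic regularity and GPC approximation for control problems constrained by linear parametric elliptic and parabolic PDEs. *SIAM Journal on Control and Optimization*, 51:2442–2471, 2013.

[14] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22:1331–1348, 1993.

[15] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

[16] H. Rauhut and R. Ward. Interpolation via weighted $\ell_1$ minimization. *Applied and Computational Harmonic Analysis*, 40:321–351, 2016.

[17] D. Sivakumar. On membership comparable sets. *Journal of Computer and System Sciences*, 59:270–280, 1999.

[18] L.G. Valiant and V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[19] K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. *SIAM Journal on Computing*, 36:1764–1776, 2007.
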